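# Optimal Few-Shot Adaptation of Foundation Models When the Relevant Tasks Are Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Multitask finetuning prepares a foundation model for a new task by training it on related tasks. Its standard guarantees require the related tasks to be known. They then either assume that these tasks are diverse or need their number to grow with the size of the model. We study an arbitrary pool of $N$ tasks, with $m$ labels per source task and $n\le m$ labels on the target, and give one learner that competes with every subset of the pool at once. Suppose that some $M$ tasks share an input distribution and are solved by linear heads on a $k$-dimensional model from a class $\Phi$. When each of them is the target in turn, the average error is, up to logarithmic factors,

$$\frac{k+\log(N/M)}{n}+\frac{\log|\Phi|}{Mm}+\frac kM .$$

No diversity assumption is needed, and the other tasks are arbitrary. The result extends to noisy labels, general heads and different input distributions, and we prove matching lower bounds. We also show that selecting tasks and then finetuning a single model is suboptimal. To reach excess error $\epsilon$, any method that fixes its model before seeing target labels can need $\tilde\Omega(k^3/\epsilon^2)$ relevant tasks, whereas ours needs $\tilde O(k/\epsilon^2)$.

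## 1 Introduction

A foundation model is often deployed on a task for which only a handful of labels exist. Labeled data for other tasks are usually easier to obtain, so it is common to finetune the model on such tasks and then fit a small head on the target. The available tasks are rarely all useful, and finetuning on the wrong ones can hurt.

Xu et al. (2024) analyze this procedure. They bound the target error in terms of the *diversity* of the finetuning tasks and their *consistency* with the target. They also propose a heuristic for selecting tasks, and leave open whether the two parameters can be estimated efficiently. Their theorem applies after the tasks have been chosen, and the number of tasks it requires grows with the complexity of the model class.

In this paper, we ask the question behind that analysis: *given an uncurated pool of tasks, what is the best few-shot error that any method can achieve?* Our main idea is to avoid committing to a subset or to a model. We finetune under every guess of the relevant tasks and their heads, and weigh the guesses by how well they predict the tasks they claim to be relevant. There are exponentially many guesses, but the cost of finding a good one is shared by all the relevant tasks.

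We make three contributions. *Algorithmically*, we prove an oracle inequality over all subsets of the pool (Theorem 3.1). Not knowing the relevant subset costs as much as adding $\log(N/M)$ parameters to the head. *Statistically*, we show that every term of this bound is necessary (Theorem 3.4). For noiseless tasks and ternary linear heads, this gives the minimax rate in all parameters up to a universal constant. *Structurally*, we separate our learner from the usual pipeline (Theorem 3.6). Even with perfect task selection, the pipeline needs a number of tasks cubic in the feature dimension, while a nearly linear number suffices.

### 1.1 Related Work

For random tasks that are all relevant, Baxter (2000) and Maurer et al. (2016) give bounds in which the complexity of $\Phi$ is divided by the number of tasks $M$. Du et al. (2021) and Tripuraneni et al. (2020) divide it by the total sample size $Mm$, under a diversity assumption. For nonlinear heads, that assumption can require exponentially many tasks (Xu & Tewari, 2021). Closest to our work, Aliakbarpour et al. (2024) reduce improper metalearning to multitask learning. When all tasks are relevant, the branch $\log|\Phi|/(Mn)$ of our bound is essentially theirs. Our other branch uses all $m$ labels of each source without assuming diversity, and both branches hold for an unknown subset.

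The theory of source selection contains several negative results. Learning a mixture of sources can cost a number of target labels linear in the number of sources (Mansour et al., 2021), and Inane et al. (2026) prove a related limit for selecting training examples. Hanneke & Kpotufe (2022), Hanneke & Xu (2026) and Chakraborty & Maity (2026) study the cost of adapting to unknown relevance. These results concern one worst-case target. We show that, when inputs overlap and sources are well labeled, few targets in a pool can fall behind any given model (Corollary 3.3).

Our proofs build on several known ideas. We use sleeping experts (Freund et al., 1997) with the update of Gaillard et al. (2014). Koolen et al. (2012) index such experts by subsets of tasks, and Ben-David et al. (2009) index experts by advice given to a base learner. For real-valued heads, we combine progressive mixtures (Yang & Barron, 1999) with the counting of low-rank sign matrices (Srebro et al., 2004). The cubic lower bound is inspired by the Merlin–Arthur protocol of Aaronson & Wigderson (2009), with the head acting as the proof.

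## 2 Background: Few-Shot Adaptation from a Pool of Tasks

This section describes the models, the data, and the usual finetuning pipeline. All distributions are discrete, and logarithms are natural unless a base is shown.

**Models and Heads.** Let $\Phi$ be a finite class of models $\phi:\mathcal X\to\mathcal Z$, such as all finite-precision finetunings of a pretrained network. Let $\mathcal F$ be a class of heads $f:\mathcal Z\to\mathcal A$, where the prediction set $\mathcal A$ is finite. The loss is $\ell:\mathcal A\times\mathcal Y\to[0,1]$. A task $\mathcal T$ is a distribution on $\mathcal X\times\mathcal Y$, and the supervised loss of a model is

$$\mathcal L_{sup}(\mathcal T,\phi):=\inf_{f\in\mathcal F}\ \mathbb E_{(x,y)\sim\mathcal T}\,\ell(f(\phi(x)),y).$$

By *linear heads* we mean $\mathcal Z=\mathbb R^k$ and $f_w(z)=\operatorname{sign}(w^\top z)$, with $\operatorname{sign}(0)=1$ and the zero-one loss. *Ternary linear heads* restrict both $z$ and $w$ to $\{0,\pm1\}^k$.

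**The Pool.** The pool consists of arbitrary tasks $\mathcal T_1,\dots,\mathcal T_N$ with input distributions $p_1,\dots,p_N$. One task is the target and the others are sources. The learner receives $m$ independent labeled examples from each source and $n\le m$ from the target. We treat unlabeled data as plentiful, so the learner knows the $p_i$. We also assume $|\Phi|\ge n$. We write $\mathrm{Risk}_i$ for the learner's expected loss on $\mathcal T_i$ when $\mathcal T_i$ is the target.

**Multitask Finetuning.** The pipeline of Xu et al. (2024) first selects sources by comparing their inputs with those of the target. It then chooses one $\hat\phi\in\Phi$ by minimizing the empirical loss on the selected sources. The target labels are used only to fit a head, so the final loss on a target $\mathcal T$ is at least $\mathcal L_{sup}(\mathcal T,\hat\phi)$.

## 3 Theoretical Analysis: The Price of Task Selection

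We first specify the complexity of the heads, then define the quality of a subset, and finally state the main theorems.

**Learning Models.** Two numbers describe the heads. Informally, $d$ is the description length of a head and $b$ is that of a feature vector.

**Assumption 1 (Head Complexity).** For each $M$ there are $d,b\ge1$, possibly depending on $M$ and $n$, with the following properties.

- **(A1)** For every distribution on $\mathcal Z$, there is a set of at most $e^d$ heads such that each $f\in\mathcal F$ disagrees with one of them with probability at most $1/n$.
- **(A2)** There is a set $\mathcal R_M$ of at most $e^{dM}$ fully supported distributions on $\mathcal A^M$, called *codes*. For all $f_1,\dots,f_M\in\mathcal F$ and every distribution of $z$, some $r\in\mathcal R_M$ satisfies $\mathbb E_z[-\log r(f_1(z),\dots,f_M(z))]\le b$.

Any finite head class on a finite feature space satisfies this with $d=1+\log|\mathcal F|$ and $b=1+\log|\mathcal Z|$. Linear heads satisfy it with $d,b=\tilde O(k)$ (Lemma 3.5).

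**Joint Loss and Coverage.** The next two notions take the roles that consistency and diversity have in earlier work. They are defined for every nonempty $S\subseteq[N]$, and we assume nothing about them.

**Definition 1 (Joint Loss).** $\ \mathcal L^*(S):=\min_{\phi\in\Phi}\frac1{|S|}\sum_{i\in S}\mathcal L_{sup}(\mathcal T_i,\phi)$.

**Definition 2 (Coverage Number).** $\ \rho(S):=\sum_x\max_{i\in S}p_i(x)$.

The coverage number is the effective number of distinct input distributions in $S$. It equals $1$ if they coincide and $|S|$ if their supports are disjoint. It is at most $\rho$ if $p_i\le\rho\mu$ for all $i\in S$ and some distribution $\mu$.

**Key Results.** Define

$$\Gamma(M,\rho):=\frac{d+\log(eN/M)}{n}+\frac{\log|\Phi|}{Mm}+\frac1M\min\Big\{\rho b,\ \frac{\log|\Phi|}{n}\Big\}.$$

**Theorem 3.1 (Competing with Every Subset).** *Under Assumption 1, Algorithm 1 has the following guarantee. For every pool and every nonempty $S\subseteq[N]$, with $\Gamma=\Gamma(|S|,\rho(S))$,*

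$$\frac1{|S|}\sum_{i\in S}\mathrm{Risk}_i\ \le\ \mathcal L^*(S)+32\Big(\sqrt{\mathcal L^*(S)\,\Gamma}+\Gamma\Big).$$

The algorithm is not told $S$, its size, or its joint loss. Tasks outside $S$ enter only through $\log(eN/M)$, which therefore bounds the harm from negative transfer. The size of the model is charged to all $Mm$ labels. The remaining cost of having only $M$ tasks is at most $\rho b/M$, however large the model is.

For the usual model of random tasks, we obtain a bound for a single target.

**Corollary 3.2 (Random Tasks).** *Suppose that the tasks in an unknown set $S$ of size $M$, which includes the target, are drawn i.i.d. from a distribution $\zeta$, independently of the other tasks. Let $\mathcal L^*_\zeta=\min_\phi\mathbb E_{\mathcal T\sim\zeta}\mathcal L_{sup}(\mathcal T,\phi)$, let $\rho\ge\mathbb E\rho(S)$, and let $\Gamma=\Gamma(M,\rho)$. Then the expected target loss of Algorithm 1 is at most $\mathcal L^*_\zeta+32\big(\sqrt{\mathcal L^*_\zeta\Gamma}+\Gamma\big)$.*

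Because Theorem 3.1 holds for every subset, it also applies to the set of tasks on which the learner does badly. That set must then be small.

**Corollary 3.3 (All but a Few Targets).** *Let $\rho=\rho([N])$, take the largest values of $d$ and $b$ over $M\le N$, and let $\epsilon\in(0,1)$. There is a universal constant $C$ such that, if $n\ge C(d+\log N)/\epsilon^2$, then for every $\phi\in\Phi$,*

$$\#\{i:\ \mathrm{Risk}_i>\mathcal L_{sup}(\mathcal T_i,\phi)+\epsilon\}\ \le\ \frac{C}{\epsilon^2}\Big(\rho b+\frac{\log|\Phi|}{m}\Big).$$

In a family of vectors of rank $k$, at most $k$ members lie outside the span of the others. Corollary 3.3 is a counterpart of this fact for noisy tasks and nonlinear heads.

Next we show that the rate cannot be improved.

**Theorem 3.4 (Matching Lower Bound).** *Consider linear or ternary linear heads. Fix positive integers $k,\rho,s$, $n\le m$ and $M\le N$ with $2^s\ge\max\{n,N\}$, and fix $L\in[0,1/2]$. Assume that $L=0$ or $s\ge33nM$. Let $\Gamma_0$ be $\Gamma(M,\rho)$ with $d=b=k$ and with $s$ in place of $\log|\Phi|$.*

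*There is a class $\Phi$ with $|\Phi|\le2^s$ such that every learner has an instance of Corollary 3.2 with $\mathcal L^*_\zeta\le L$ and expected target loss at least*

$$\mathcal L^*_\zeta+c\min\big\{1,\ \sqrt{L\Gamma_0}+\Gamma_0\big\},$$

*where $c>0$ is universal.*

The two theorems match up to a constant for ternary linear heads, and up to logarithms for linear heads.

### 3.1 Case Study of Linear Heads

We first verify Assumption 1, and then compare our learner with the usual pipeline. The proofs are in Appendix D.

**Lemma 3.5 (Head Complexity).** *Assumption 1 holds in the following cases.*

1. *For finite $\mathcal F$ and $\mathcal Z$, with $d=1+\log|\mathcal F|$ and $b=1+\log|\mathcal Z|$.*
2. *For linear heads, with $d=O(k\log(2nM))$ and $b=O(k\log(2M))$.*

The first case also covers the regularity conditions of Xu et al. (2024), where $\|\phi(x)\|_2\le R$, $\|w\|_2\le B$, and the loss is a bounded, $G$-Lipschitz function of $w^\top\phi(x)$. Rounding features and heads to nets of size at most $(1+4nGBR)^k$ changes every loss by at most $1/n$. Hence $d,b=\tilde O(k)$ there as well.

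For linear heads and a common input distribution, Corollary 3.2 gives excess error $\epsilon$ from $\tilde O(k/\epsilon^2)$ relevant tasks and $\tilde O(k/\epsilon^2)$ target labels, provided that $Mm\gtrsim\log|\Phi|/\epsilon^2$. The pipeline cannot match this, even with unlimited labels and only relevant tasks.

**Theorem 3.6 (Committing to One Model).** *For linear heads and every sufficiently large $k$, there is a finite class $\Phi$ with the following property. Consider any rule that chooses $\hat\phi\in\Phi$ from exact knowledge of $M$ i.i.d. source tasks and of the target's input distribution. There is a distribution $\zeta$ over tasks with a common input distribution such that, for an independent target $\mathcal T\sim\zeta$,*

$$\mathbb E\,\mathcal L_{sup}(\mathcal T,\hat\phi)-\mathcal L^*_\zeta\ \ge\ \frac{c}{\log k}\min\Big\{1,\sqrt{\frac{k^3}{M}}\Big\},$$

*where $c>0$ is universal.*

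For $\epsilon<c/\log k$, the pipeline therefore needs $\Omega(k^3/(\epsilon^2\log^2k))$ tasks. Algorithm 1 also returns a model in $\Phi$ and a head in $\mathcal F$. It gains by letting the target labels take part in choosing the model.

### 3.2 Task Selection

A natural approach is to estimate the quality of each subset and pick the best one. This fails with few labels.

**Remark 3.1 (Estimating Consistency).** For a single target, the consistency $\kappa$ of Xu et al. (2024) is the excess target loss of the best model for the selected sources. Take $\mathcal X=[V]$, $\Phi=\{\pm1\}^V$, the identity head and the zero-one loss. Let the sources be the $2V$ point masses $(x,y)$, and let the target have uniform inputs and a uniformly random labeling $\sigma$.

For the subset $\{(x,\sigma'_x):x\in[V]\}$, the value of $\kappa$ is the relative Hamming distance between $\sigma'$ and $\sigma$. Suppose we could estimate all these values within $1/20$ with probability $0.9$. The minimizer of the estimates would then have expected distance at most $1/5$ from $\sigma$. But for $n\le V/2$, half of $\sigma$ is unseen, so every guess has expected distance at least $1/4$. Estimating consistency for all subsets thus takes $\Omega(N)$ target labels.

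Our algorithm selects tasks without such estimates. It puts all $N$ tasks in a random order, and from here on we index tasks by their positions.

**Plans.** For $J\subseteq[N]$ of size $M$, let $\mathcal H_J$ be the set of tuples $h=(f_t\circ\phi)_{t\in J}$. Here $\phi\in\Phi$, and $f_t$ ranges over a fixed set given by (A1) for the law of $\phi(x)$ under $p_t$. Thus $|\mathcal H_J|\le|\Phi|e^{dM}$.

Let $\mathcal L_t(h)$ be the population loss of $h_t$ on task $t$, and let $\widehat{\mathcal L}_t(h)$ be its empirical loss on $m$ examples. We extend both linearly to distributions $Q$ on $\mathcal H_J$. Let $Q_x$ be the law of $(h_t(x))_{t\in J}\in\mathcal A^M$ under $h\sim Q$.

A *plan* $\omega$ has a set $J$ and a rate $\eta\in\{\frac12,\frac13,\dots,\frac1{n+1}\}$. At each $t\in J$ it proposes a distribution $Q^\omega_t$ on $\mathcal H_J$. There are two kinds.

- A *fixed plan* names one $h\in\mathcal H_J$ and always proposes it.
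- A *finetuning plan* names a code $r\in\mathcal R_M$ and proposes

$$Q^\omega_t=\arg\min_Q\Big\{\Psi(Q)+\sum_{t'\in J,\ t'<t}\widehat{\mathcal L}_{t'}(Q)\Big\}.$$

With $\bar p(x)=\max_{t\in J}p_t(x)$, the regularizer is

$$\Psi(Q)=\frac1\eta\Big[\sum_x\bar p(x)\,\mathrm{KL}(Q_x\|r)+\frac1m\mathrm{KL}(Q\|\mathrm{Unif}(\mathcal H_J))\Big].$$

The first term acts on the outputs of the model and controls the variation between tasks. Its size at the best model does not depend on $\Phi$. The second term controls only the sampling noise within a task, so it can have the small weight $1/m$.

The prior $\pi$ over plans makes the following choices uniformly and in order: a size $M\in[N]$, a set $J$ of that size, a rate, a kind, and finally $h$ or $r$.

**Algorithm 1: Task Selection by Aggregating Plans**

1. Order the tasks uniformly at random, and let $\tau$ be the position of the target. Set $W(\omega)\leftarrow\pi(\omega)$ for every plan.
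2. For $t=1,\dots,\tau$, and within each $t$ for $j=1,\dots,n$:
   - Let $P_{tj}$ be the distribution on plans with $P_{tj}(\omega)\propto\eta_\omega W(\omega)\,\mathbf 1[t\in J_\omega]$.
   - Read the $j$-th example $(x,y)$ of task $t$. For plans with $t\in J_\omega$, set $\ell_{tj}(\omega)=\mathbb E_{h\sim Q^\omega_t}\ell(h_t(x),y)$. Set $\bar\ell_{tj}=\mathbb E_{\omega\sim P_{tj}}\ell_{tj}(\omega)$.
   - For the same plans, update $W(\omega)\leftarrow W(\omega)\big(1+\eta_\omega(\bar\ell_{tj}-\ell_{tj}(\omega))\big)$.
3. Draw $j$ uniformly from $[n]$, then $\omega\sim P_{\tau j}$, then $h\sim Q^\omega_\tau$. Output $h_\tau$.

The proposals at position $\tau$ depend only on labels of earlier tasks, so the algorithm reads just $n$ target labels.

## 4 Conclusions

We determined the optimal rate of few-shot adaptation from a pool in which the relevant tasks are unknown. Selection adds $\log(N/M)$ to the complexity of the head. With overlapping inputs, the total number of labels pays for the size of the model, and the number of tasks pays only for the feature dimension. No diversity assumption is needed, but in the worst case the target labels must help choose the model. An important next question is how much of this guarantee an efficient algorithm can retain.

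## References

- S. Aaronson and A. Wigderson. Algebrization: A new barrier in complexity theory. *ACM Trans. Comput. Theory*, 2009.
- M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. *COLT*, 2024.
- J. Baxter. A model of inductive bias learning. *JAIR*, 2000.
- S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- A. Chakraborty and S. Maity. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471, 2026.
- S. Du, W. Hu, S. Kakade, J. Lee, and Q. Lei. Few-shot learning via learning the representation, provably. *ICLR*, 2021.
- Y. Freund, R. Schapire, Y. Singer, and M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.
- P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. *COLT*, 2014.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
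- S. Hanneke and S. Kpotufe. A no-free-lunch theorem for multitask learning. *Ann. Statist.*, 2022.
- S. Hanneke and M. Xu. When more data doesn't help: Limits of adaptation in multitask learning. arXiv:2601.20774, 2026.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
- A. M. Inane, M. Haghifam, G. K. Dziugaite, and I. Mitliagkas. Towards faithful data selection: Statistical limits and scalable algorithms. arXiv:2610.30442, 2026.
- W. Koolen, D. Adamskiy, and M. Warmuth. Putting Bayes to sleep. *NeurIPS*, 2012.
- Y. Mansour, M. Mohri, J. Ro, A. T. Suresh, and K. Wu. A theory of multiple-source adaptation with limited target labeled data. *AISTATS*, 2021.
- A. Maurer, M. Pontil, and B. Romera-Paredes. The benefit of multitask representation learning. *JMLR*, 2016.
- N. Srebro, N. Alon, and T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. *NeurIPS*, 2004.
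- N. Tripuraneni, M. Jordan, and C. Jin. On the theory of transfer learning: The importance of task diversity. *NeurIPS*, 2020.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.
- Z. Xu, Z. Shi, J. Wei, F. Mu, Y. Li, and Y. Liang. Towards few-shot adaptation of foundation models via multitask finetuning. *ICLR*, 2024.
- Z. Xu and A. Tewari. Representation learning beyond linear prediction functions. *NeurIPS*, 2021.
- Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

# Appendix

Appendix A states the limits of our results. Appendix B proves the upper bounds, Appendix C proves the matching lower bound, and Appendix D contains the proofs for the case study.

## A Limitation

Our results are statistical. Algorithm 1 takes exponential time and uses the input distributions of the tasks. Its guarantees hold on average over any subset, or for all but a few targets, and not for every individual target. We treat $m\ge n$. For $m<n$ one can discard target labels, but we do not claim that this is optimal. With noisy labels, our lower bound requires a large model class ($s\ge33nM$).

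## B Deferred Proofs

We use two standard facts. The first is the Gibbs variational inequality: for distributions $P',P$ and any function $g$,

$$\mathbb E_{P'}g+\mathrm{KL}(P'\|P)\ge-\log\mathbb E_Pe^{-g}.\tag{1}$$

For the second, let $c_\eta=(1-e^{-\eta})/\eta\in[1-\eta/2,1]$. By convexity, every random variable $X\in[0,1]$ satisfies

$$\mathbb Ee^{-\eta X}\le1-\eta c_\eta\mathbb EX\le e^{-\eta c_\eta\mathbb EX}.\tag{2}$$

Fix the order of the tasks. We analyze a *full run*, in which every task has $m$ labels and the loop of Algorithm 1 continues to $t=N$.

### B.1 Finetuning under One Plan

**Lemma B.1.** *For every finetuning plan and every $h^*\in\mathcal H_J$,*

$$\sum_{t\in J}\mathbb E\,\mathcal L_t(Q_t)\le(1+3\eta)\Big[\sum_{t\in J}\mathcal L_t(h^*)+\Psi(\delta_{h^*})\Big].$$

*Proof.* Relabel $J$ as $[M]$. For $t=1,\dots,M+1$, let $G_t=\Psi+\sum_{t'<t}\widehat{\mathcal L}_{t'}$ and $V_t=\min_QG_t(Q)$.

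An input $x$ affects $Q_x$ only through the map $h\mapsto(h_t(x))_t$, and there are finitely many such maps. Hence $\Psi$ is a finite sum of convex functions that are continuous on the simplex and smooth in its interior. Its last term is strictly convex and has inward slope $-\infty$ at the boundary. So the minimizer $Q_t$ is unique and interior.

Since $G_t-\Psi$ is linear, first-order optimality gives $G_t(Q)=V_t+\Delta(Q,Q_t)$, where $\Delta$ is the Bregman divergence of $\Psi$:

$$\Delta(Q,Q_t)=\frac1\eta\sum_x\bar p(x)\,\mathrm{KL}(Q_x\|Q_{t,x})+\frac1{\eta m}\mathrm{KL}(Q\|Q_t).$$

Therefore

$$V_{t+1}-V_t=\min_Q\big\{\widehat{\mathcal L}_t(Q)+\Delta(Q,Q_t)\big\}.\tag{3}$$

We first pass from empirical to population loss. Applying (1) with $g=\eta m(\widehat{\mathcal L}_t-c_\eta\mathcal L_t)$ gives, for all $Q$,

$$\widehat{\mathcal L}_t(Q)+\frac{\mathrm{KL}(Q\|Q_t)}{\eta m}\ge c_\eta\mathcal L_t(Q)-\xi_t,\qquad \xi_t:=\frac1{\eta m}\log\mathbb E_{h\sim Q_t}e^{\eta m(c_\eta\mathcal L_t(h)-\widehat{\mathcal L}_t(h))}.\tag{4}$$

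The examples of task $t$ are independent of $Q_t$. Jensen's inequality, together with (2) for each example, gives $\mathbb E\xi_t\le0$.

We next pass from $Q$ to $Q_t$. For $x$ in the support of $p_t$ and $a\in\mathcal A^M$, let $g_x(a)=\mathbb E_{\mathcal T_t}[\ell(a_t,y)\mid x]\in[0,1]$. By (1) and (2),

$$\mathbb E_{Q_x}g_x+\frac1\eta\mathrm{KL}(Q_x\|Q_{t,x})\ge c_\eta\,\mathbb E_{Q_{t,x}}g_x.$$

Multiply by $p_t(x)$, sum over $x$, and use $p_t\le\bar p$ to obtain

$$\mathcal L_t(Q)+\frac1\eta\sum_x\bar p(x)\,\mathrm{KL}(Q_x\|Q_{t,x})\ge c_\eta\mathcal L_t(Q_t).\tag{5}$$

Since $c_\eta\le1$, (3)–(5) give $V_{t+1}-V_t\ge c_\eta^2\mathcal L_t(Q_t)-\xi_t$. Now sum over $t$ and take expectations. We have $V_1\ge0$ and

$$\mathbb EV_{M+1}\le\Psi(\delta_{h^*})+\sum_t\mathcal L_t(h^*).$$

The lemma follows from $c_\eta^{-2}\le(1-\eta/2)^{-2}\le1+3\eta$. ∎

### B.2 Aggregating the Plans

The next lemma is the argument of Gaillard et al. (2014) in our notation.

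**Lemma B.2.** *In the full run, every plan $\omega$ with set $J$ and rate $\eta$ satisfies*

$$\sum_{t\in J}\sum_{j=1}^n\bar\ell_{tj}\le(1+4\eta)\sum_{t\in J}\sum_{j=1}^n\ell_{tj}(\omega)+\frac2\eta\log\frac1{\pi(\omega)}.$$

*Proof.* Round $(t,j)$ changes the total weight by

$$\sum_{\omega':\,t\in J_{\omega'}}\eta_{\omega'}W(\omega')\big(\bar\ell_{tj}-\ell_{tj}(\omega')\big),$$

which is zero by the definition of $\bar\ell_{tj}$. The weights stay positive, so the final weight of $\omega$ is at most $1$.

Put $u_{tj}=\bar\ell_{tj}-\ell_{tj}(\omega)$. Since $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, we get

$$\eta\sum u_{tj}-\eta^2\sum u_{tj}^2\le\log\frac1{\pi(\omega)}.$$

Using $u_{tj}^2\le\bar\ell_{tj}+\ell_{tj}(\omega)$, this becomes

$$(1-\eta)\sum\bar\ell_{tj}\le(1+\eta)\sum\ell_{tj}(\omega)+\frac1\eta\log\frac1{\pi(\omega)}.$$

Dividing by $1-\eta\ge1/2$ gives the lemma. ∎

### B.3 Proof of Main Results

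*Proof of Theorem 3.1.* We prove the bound for each fixed order. Let $J$ be the set of positions of $S$, and write $M=|S|$ and $L=\mathcal L^*(S)$.

If the target is at position $t$, Algorithm 1 coincides with the full run through that position. The $j$-th example of task $t$ is independent of $P_{tj}$ and of all the $Q^\omega_t$. Hence the risk for this target is $\frac1n\sum_j\mathbb E\bar\ell_{tj}$, and $\mathbb E\ell_{tj}(\omega)=\mathbb E\mathcal L_t(Q^\omega_t)$. By Lemma B.2, every plan with set $J$ gives

$$\frac1M\sum_{i\in S}\mathrm{Risk}_i\le\frac{1+4\eta}M\sum_{t\in J}\mathbb E\mathcal L_t(Q^\omega_t)+\frac{2\log(1/\pi(\omega))}{\eta Mn}.\tag{6}$$

Let $\phi$ attain $L$. By (A1), there is $h^*=(f_t\circ\phi)_{t\in J}\in\mathcal H_J$ with $\frac1M\sum_t\mathcal L_t(h^*)\le L+1/n$.

Both $\log\binom NM$ and $\log(2N)$ are at most $M\log(eN/M)$. Thus a finetuning plan with set $J$ has

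$$\log(1/\pi(\omega))\le2M\log(eN/M)+dM+\log n,$$

and a fixed plan costs at most $\log|\Phi|$ more. We consider two cases.

*Case 1: $\rho(S)b\le\log|\Phi|/n$.* Apply (A2) to the heads $f_t$ and to $z=\phi(x)$ with $x\sim\bar p/\rho(S)$. Take the finetuning plan with the resulting code. Since $m\ge n$,

$$\frac{\Psi(\delta_{h^*})}M\le\frac1\eta\Big[\frac{\rho(S)b}M+\frac{\log|\Phi|}{Mm}+\frac dm\Big]\le\frac\Gamma\eta.$$

Also $(\log n)/(Mn)\le1/M\le\rho(S)b/M$, so $\log(1/\pi(\omega))\le2Mn\Gamma$.

*Case 2: $\rho(S)b>\log|\Phi|/n$.* Take the fixed plan that names $h^*$. Since $\log n\le\log|\Phi|$, we again have $\log(1/\pi(\omega))\le2Mn\Gamma$.

In both cases, using Lemma B.1 in the first, the right side of (6) is at most

$$(1+4\eta)(1+3\eta)\Big(L+\frac1n+\frac\Gamma\eta\Big)+\frac{4\Gamma}\eta\ \le\ L+13\eta L+\frac{16\Gamma}\eta.$$

Here we used $\eta\le1/2$ and $1/n\le\Gamma$. Choose $1/\eta=\max\{2,\lceil\sqrt{L/\Gamma}\rceil\}$, which is at most $n+1$. The bound is then at most $L+29\sqrt{L\Gamma}+32\Gamma$. ∎

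*Proof of Corollary 3.2.* The random order makes the algorithm symmetric in the tasks. So $\mathbb E\,\mathrm{Risk}_i$ is the same for all $i\in S$. Take expectations in Theorem 3.1 and apply the Cauchy–Schwarz inequality, using $\mathbb E\mathcal L^*(S)\le\mathcal L^*_\zeta$ and $\mathbb E\Gamma(M,\rho(S))\le\Gamma(M,\rho)$. ∎

*Proof of Corollary 3.3.* Let $S$ be the set being counted, and suppose it is nonempty. Its average risk exceeds $\mathcal L^*(S)+\epsilon$. Theorem 3.1 then forces $\Gamma\ge\epsilon^2/64^2$. For large $C$, the first term of $\Gamma$ is at most half of this value. Since $\rho(S)\le\rho$, it follows that

$$\frac1{|S|}\Big(\rho b+\frac{\log|\Phi|}m\Big)\ge\frac{\epsilon^2}{2\cdot64^2}.\qquad∎$$

## C The Matching Lower Bound

We use a standard testing bound.

**Lemma C.1.** *Let $\sigma\in\{\pm1\}^V$. An observation is blank with probability $1-\theta$. Otherwise it is a pair $(v,y)$, where $v$ is uniform in $[V]$ and $y\in\{\pm1\}$ has mean $\gamma\sigma_v$. Suppose that either*

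- *$\gamma=1$ and $\theta T\le V/2$, or*
- *$\gamma\le1/4$ and $\theta\gamma^2T\le V/16$.*

*If one sign $\sigma_v$ is uniformly random and the others are fixed, then any guess of $\sigma_v$ from $T$ independent observations is wrong with probability at least $1/4$.*

*Proof.* It suffices to bound the total variation distance between the two laws by $1/2$. In the first case, $v$ appears with probability at most $\theta T/V\le1/2$. In the second, the KL divergence is

$$\frac{\theta T}V\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{3\theta\gamma^2T}V\le\frac3{16},$$

and Pinsker's inequality applies. ∎

*Proof of Theorem 3.4.* The function $\psi(x)=\min\{1,x+\sqrt{Lx}\}$ is increasing and subadditive. It therefore suffices to prove a lower bound for each of the four parts of $\Gamma_0$, and to use the class built for the largest part.

Given $V$ and $T$, choose the parameters as follows:

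- If $L\le V/T$, take $\gamma=1$ and $\theta=\min\{1,V/(2T)\}$.
- Otherwise, take $\theta=L$ and $\gamma=\frac14\sqrt{V/(LT)}$.

In both cases Lemma C.1 applies, $\theta(1-\gamma)/2\le L$, and $\theta\gamma\ge\psi(V/T)/8$.

Let $\mathcal T_\sigma$ be the task whose examples are the observations of Lemma C.1, with a blank written as $(0,+1)$. Its Bayes error is $\theta(1-\gamma)/2$. For uniform $\sigma$, any learner with at most $T$ observations of $\mathcal T_\sigma$ has expected excess error at least $\theta\gamma/4$. In the first three constructions, every model maps the input $0$ to the zero vector. Unspecified pool members are copies of a fixed task.

*The head term.* Take $V=k$, $T=n$, and the single model $\phi(v)=e_v$. Let $\zeta$ be uniform over the tasks $\mathcal T_\sigma$. The head $w=\sigma$ attains the Bayes error, and the sources are independent of the target. This gives $\Omega(\psi(k/n))$.

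*The model term.* Take $V=s$, $T=Mm$, and the models $\phi_\sigma(v)=\sigma_ve_1$. Let $\zeta$ be the point mass at $\mathcal T_\sigma$. The learner has at most $Mm$ observations of this task. Averaging over $\sigma$ gives $\Omega(\psi(s/(Mm)))$.

*The selection term.* If $N<2M$, this term is at most twice the head term. Otherwise take $V=\lfloor\log_2(N/M)\rfloor\le s$ and $T=n$, with $\phi_\sigma$ and $\zeta$ as in the previous construction. Let the sources contain $M-1$ copies of each of the $2^V$ possible tasks. The same sources form a valid instance for every $\sigma$, so they reveal nothing about it. This gives $\Omega(\psi(\log(eN/M)/n))$.

*The coverage term.* Take $V=\min\{\rho k,M\}$, $T=M$ and $U=\lceil8n/\gamma\rceil$. Identify $[V]$ with a set of pairs $v=(a,l)\in[\rho]\times[k]$, and let $\mathcal X=[\rho]\times[U]$. For $\sigma\in\{\pm1\}^{V\times U}$, let coordinate $l$ of $\phi_\sigma(a,u)$ be $\sigma_{(a,l),u}$, or zero if the pair $(a,l)$ is unused.

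A task from $\zeta$ is generated as follows. With probability $1-\theta$, it is uniform on $\{1\}\times[U]$ with all labels $+1$. Otherwise it picks $v=(a,l)$ uniformly and has uniform inputs on $\{a\}\times[U]$. It then fixes one label for each input $(a,u)$, drawn independently with mean $\gamma\sigma_{v,u}$. We have $\rho(S)\le\rho$. With the model $\phi_\sigma$, the respective heads $0$ and $e_l$ have average loss $\theta(1-\gamma)/2\le L$.

Condition on the target being of the second type, and reveal its index $v$ and all source tasks to the learner. The test input $(a,u)$ is among the target's training inputs with probability at most $n/U\le\gamma/8$. On that event, the learner beats the head $e_l$ by at most $1/2$ in expectation.

Otherwise, the only information about $\sigma_{v,u}$ is in the source labels at $u$, which form fewer than $M$ observations as in Lemma C.1. The learner then loses at least $\gamma/4$ to the head $e_l$. Its expected excess error is therefore at least

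$$\theta\Big(\frac78\cdot\frac\gamma4-\frac\gamma{16}\Big)=\Omega(\psi(\rho k/M)).$$

It remains to check the size of the class, which is $2^{VU}$. If $\gamma=1$, then $VU\le8nM$. Otherwise $VU\le32n\sqrt{LMV}+V\le33nM$. So we are done unless $L=0$ and $VU>s$. In that case, fix all but $s$ of the signs to $+1$. The optimal loss is zero, and the same argument on the remaining signs gives error at least

$$\frac{7\theta}{32}\cdot\frac s{VU}=\Omega\Big(\frac s{nM}\Big).\qquad∎$$

## D Linear Case Study

### D.1 Head Complexity

*Proof of Lemma 3.5.* Mixing a code equally with the uniform distribution gives it full support and increases $b$ by at most $\log2$. We do this at the end of each construction.

For finite classes, (A1) holds with all of $\mathcal F$. For (A2), assign to each $(f_1,\dots,f_M)$ the uniform distribution on $\{(f_t(z))_t:z\in\mathcal Z\}$.

Linear heads have VC dimension at most $k$. Under any distribution, such a class has an $\epsilon$-cover of size at most $e(k+1)(2e/\epsilon)^k$ (Haussler, 1995). This gives (A1).

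For (A2), let $\mathcal M$ be the set of all $M\times M$ matrices $(\operatorname{sign}(w_t^\top z_j))_{t,j}$. By Warren's bound (Warren, 1968; Goldberg & Jerrum, 1995), $K$ real polynomials of degree at most $D$ in $v\le K$ variables have at most $(8eDK/v)^v$ sign patterns, counting zero as a sign. We apply this with $K=M^2$, $D=2$ and $v=2kM$ when $M\ge2k$, and use $|\mathcal M|\le2^{M^2}$ otherwise. In both cases,

$$\log|\mathcal M|\le2kM\log(8eM).$$

Consider a uniformly random matrix from $\mathcal M$. For each possible prefix of fewer than $M$ columns, take the conditional law of the next column as a code. There are at most $M|\mathcal M|$ codes.

Now fix $M$ heads and a distribution of $z$, and draw $z_1,\dots,z_M$ independently. The resulting columns $a_1,\dots,a_M$ form a matrix in $\mathcal M$. By the chain rule,

$$\sum_{j=1}^M-\log r_{a_1,\dots,a_{j-1}}(a_j)=\log|\mathcal M|.$$

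Each $a_j$ is independent of its prefix and has the law of $(f_t(z))_t$. Taking expectations shows that some prefix gives a code with $\mathbb E_z[-\log r((f_t(z))_t)]\le2k\log(8eM)$. ∎

### D.2 Storing a Cubic Number of Signs

We construct models that each store $\Omega(k^3)$ signs, and tasks that each read one sign. The head supplies a certificate for the value of that sign, and the loss verifies the certificate.

Let $q=2^D$ be the largest power of two with $5q\le k$. Let $u=\lfloor q/(4D+2)\rfloor$, which is positive for large $k$.

**Lemma D.1.** *There are $H\in\mathbb R^{u\times q}$, $\beta\in\mathbb R^u$, $\lambda\in\mathbb R^q$ and $I\subseteq[q]$ with $|I|\ge q/10$ such that:*

1. *The set $\mathcal C=\{c\in\{0,1\}^q:Hc=\beta\}$ realizes every binary pattern on $I$.*
2. *The map $c\mapsto\lambda^\top c$ is injective on the set $\mathcal C'$ of real solutions of $Hc=\beta$ that have at most $u$ coordinates outside $\{0,1\}$.*

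*Proof.* Take a prime $p\in(q,2q]$, and let $H_{al}=l^{a-1}\bmod p$ for $a\in[u]$ and $l\in[q]$. Every $u\times u$ minor is a nonzero Vandermonde determinant modulo $p$. Hence any $u$ columns are linearly independent over $\mathbb R$.

For binary $c$, each coordinate of $Hc$ takes at most $2q^2=2^{2D+1}$ values. So some $\beta$ has at least $2^{q-u(2D+1)}\ge2^{q/2}$ binary preimages. Since $\sum_{j\le q/10}\binom qj\le2^{0.47q}$, the Sauer–Shelah lemma gives $I$.

By the independence of columns, a vector in $\mathcal C'$ is determined by the positions and values of its binary coordinates. Thus $\mathcal C'$ is finite, and any $\lambda$ outside finitely many hyperplanes works. ∎

For $\sigma\in\{\pm1\}^{[q]\times[q]\times I}$, choose $c_{ij}\in\mathcal C$ with $2c_{ij}(l)-1=\sigma_{ijl}$ for all $l\in I$. Define $A\in\mathbb R^{q\times q}$ by $A_{ij}=\lambda^\top c_{ij}$.

**Lemma D.2.** *There are tasks $\mathcal T_{ijl,y}$, for $(i,j,l)\in[q]^2\times I$ and $y=\pm1$, with a common input distribution, and models $\phi_\sigma:\mathcal X\to\mathbb R^k$, such that*

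$$\mathcal L_{sup}(\mathcal T_{ijl,y},\phi_\sigma)=\alpha_0+\alpha\,\mathbf 1[\sigma_{ijl}\ne y].$$

*Here $\alpha_0$ and $\alpha=\Omega(1/\log k)$ depend only on $k$.*

*Proof.* Identify $[q]$ with $\{0,1\}^D$. Write the head as

$$w=(w_0,\ v,\ a^0,\dots,a^D,\ c^0,\dots,c^D),$$

where $w_0\in\mathbb R$, $v\in\mathbb R^q$, and $a^t,c^t$ are indexed by $\{0,1\}^{D-t}$. This uses at most $5q$ coordinates. Any remaining feature coordinates are zero.

**Testing a linear system.** A *block* for a system $Bw=0$ consists of uniformly distributed sign vectors $g$, with features $B^\top g$. A task makes the block *active* by labeling all its inputs $+1$.

The error on an active block is zero if $Bw=0$. Otherwise it is at least $1/4$, because $g^\top Bw$ is symmetric and is nonzero with probability at least $1/2$. For a single violated equation it is exactly $1/2$. A task makes the block *inactive* by using fair coins as labels, which gives error $1/2$ for every head.

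**The inputs.** The input space is the disjoint union of the following parts, with the stated unnormalized masses.

1. One point of mass $q/u$, with $w^\top\phi_\sigma(x)=-w_0$ and label $-1$. It is classified correctly exactly when $w_0>0$.
2. One active block of mass $1$ for the system
$$\textstyle\sum_{i'}v(i')=w_0,\qquad a^0=A^\top v,\qquad Hc^0=w_0\beta,\qquad\lambda^\top c^0=a^D.$$
3. For each $t\in[D]$ and each bit $\iota$, three blocks of mass $1$, for the systems
$$v(i')=0\ \text{ whenever } i'_t\ne\iota;\qquad a^t=a^{t-1}(\iota,\cdot);\qquad c^t=c^{t-1}(\iota,\cdot).$$
The task $\mathcal T_{ijl,y}$ activates the first for $\iota=i_t$, the second for $\iota=j_t$, and the third for $\iota=l_t$. The other $3D$ blocks are inactive.
4. For each $l'\in[q]$, two active blocks of mass $1/u$, for the single equations $c^0(l')=0$ and $c^0(l')=w_0$.
5. One point of mass $1/4$, with $w^\top\phi_\sigma(x)=2c^D-w_0$ and label $y$.

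The total mass is $K=3q/u+6D+5/4=O(\log k)$. The tasks do not depend on $\sigma$, which enters only through the features of part 2. Put $K_0=3D/2+q/(2u)$.

**A good head exists.** Take $w_0=1$, $v=e_i$, $a^0=A^\top e_i$ and $c^0=c_{ij}$. Define the remaining vectors by the active systems of part 3. Then $a^D=A_{ij}$ and $c^D=c_{ij}(l)$, so part 2 holds.

This head pays $3D/2$ on the inactive blocks and $q/(2u)$ on part 4. It pays $1/4$ on part 5 exactly when $\sigma_{ijl}\ne y$, and it pays nothing else.

**No head is better.** Suppose a head has unnormalized loss below $K_0+1/4$. Then $w_0>0$, since otherwise part 1 and the inactive blocks already cost $q/u+3D/2\ge K_0+1/4$. Rescale so that $w_0=1$.

Part 4 now costs $q/(2u)$, plus $1/(2u)$ for each nonbinary coordinate of $c^0$. Hence the loss is at least $K_0$, and all further costs sum to less than $1/4$. It follows that all active systems in parts 2 and 3 hold, that $c^0$ has fewer than $u$ nonbinary coordinates, and that part 5 is classified correctly.

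The systems force $v=e_i$, then $a^D=A_{ij}$, and then $\lambda^\top c^0=\lambda^\top c_{ij}$ with $c^0\in\mathcal C'$. Lemma D.1 gives $c^0=c_{ij}$. Therefore $2c^D-1=\sigma_{ijl}$, and part 5 implies $y=\sigma_{ijl}$.

The lemma follows with $\alpha_0=K_0/K$ and $\alpha=1/(4K)$. ∎

*Proof of Theorem 3.6.* Let $\Phi=\{\phi_\sigma\}$, $V=q^2|I|=\Omega(k^3)$ and $\gamma=\frac14\min\{1,\sqrt{V/M}\}$. Let $\zeta_\sigma$ choose $(i,j,l)$ uniformly, choose $y$ with mean $\gamma\sigma_{ijl}$, and return $\mathcal T_{ijl,y}$.

By Lemma D.2, the model $\phi_\sigma$ is optimal for $\zeta_\sigma$. The excess loss of $\phi_{\hat\sigma}$ is $\alpha\gamma$ times the fraction of coordinates on which $\hat\sigma$ and $\sigma$ differ.

The input distribution carries no information about $\sigma$, and the sources are $M$ observations as in Lemma C.1 with $\theta=1$. For uniform $\sigma$, the expected fraction of wrong coordinates is therefore at least $1/4$. Hence some $\sigma$ has expected excess loss at least $\alpha\gamma/4$, as claimed. ∎
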